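# Worst-Case Limits of Continuous Projection Fusion: Nearly Linearly Many Slices in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Fusion Stereographic Spherical Sliced Wasserstein (FS3W) compares two point clouds on the hypersphere $\mathbb S^d$ along $L$ directions that a network computes from the clouds. The ideal network returns the most discriminative direction. We study how closely this ideal can be approached uniformly over pairs of $n$-point clouds, when the prior directions are fixed and the output is continuous in the data. For $d\ge\log n$, every such mechanism has an input on which each of its $L$ slices detects at most an $O(\sqrt{L/n}\,\log^4 n)$ fraction of the max-sliced distance. This holds for every Wasserstein order $p$, whatever the size, architecture or Lipschitz constant of the network. Conversely, there is a continuous mechanism for which, on every input, all but $2nd$ slices are optimal up to any prescribed additive error. The number of slices needed for a constant-factor guarantee is therefore $n^{1+o(1)}$ when $\log n\le d\le n^{o(1)}$. For symmetric mechanisms with $p\ge\log n$ and $d\ge C\log n$, it is $\Theta(nd)$.

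## 1 Introduction

Directional measurements and normalized embeddings lie on hyperspheres, and many learning tasks compare their distributions. Sliced Wasserstein distances make the comparison cheap by reducing transport to sorting [Bonneel *et al.*, 2015]. Their spherical versions project onto great circles [Bonet *et al.*, 2023], or onto lines after a stereographic map [Tran *et al.*, 2024].

A random direction may reveal little about the difference between two distributions. The max-sliced distance uses the best direction instead [Deshpande *et al.*, 2019], at the price of a nonconvex search. Amortized methods replace this search by a network that reads both clouds [Nguyen and Ho, 2022]; that work leaves the size of the resulting amortization gap open. FS3W [Zhang *et al.*, n.d.] feeds the two clouds and each of $L$ prior directions to a symmetrized network. Its Proposition 4 bounds the Monte Carlo error for a fixed pair. Its Proposition 5 bounds the deviation from an ideal mechanism by a distance between network parameters. Neither says how close the $L$-slice estimator can come to the ideal on all inputs at once.

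The nearest lower bounds concern other questions. For directions that do not depend on the data, Dym *et al.* [2025] show that about $(d-1)\log_2 n$ are needed to separate all $n$-point clouds, extending Matoušek *et al.* [2008]. They also show that the distortion relative to the full Wasserstein distance is at least of order $\sqrt n$. Dym *et al.* [2024] prove that continuity forces weighted frames for permutations to have size linear in $n$, which is a statement about exact invariance. Topological obstructions also appear in nonlinear approximation [DeVore *et al.*, 1989] and replicable learning [Chase *et al.*, 2023]. We know of no earlier lower bound that grows polynomially in $n$ for data-dependent slices.

The difficulty is that the directions move whenever the input moves. We construct a continuous family of inputs in which each of $2L$ discriminative directions can be switched off independently. A fixed point then switches off every direction that the mechanism finds. The main work is to realize this family with few equally weighted points. Our contributions are as follows:

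- We prove that a continuous mechanism needs $\Omega\big((n/\log^8 n)^{(d-1)/(d+1)}\big)$ slices to ensure that even one of them detects half of the max-sliced distance. For $d\ge\log n$ this is $\Omega(n/\log^8 n)$.
- We show that, for $d\ge\log n$, the best uniform relative error of the FS3W estimator on pairs at max-sliced distance at least $1/n$ is $\min\{1,n/L\}$, up to a factor $O(d\log^8 n)$. If $p\ge\log n$ and $d\ge C\log n$, it is $\min\{1,nd/L\}$ up to constants.
- We extend the first bound to networks retrained on each pair by finitely many subgradient steps, with worst-case choices of subgradient at nonsmooth points.

## 2 Background

This section fixes notation. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\mathbb B^d$ is the closed unit ball. The letters $c$ and $C$ denote positive absolute constants that may change between statements.

**Stereographic Coordinates.** Stereographic projection is a homeomorphism from $\mathbb S^d$ minus the north pole onto $\mathbb R^d$. We describe a cloud by its coordinates $X=(x_1,\dots,x_n)\in(\mathbb R^d)^n$, with mass $1/n$ at each point. Repeated points are allowed. All hard instances lie in $\mathbb B^d$, which corresponds to a cap around the south pole, so the singularity of the projection plays no part.

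**Slices.** For $\theta\in\mathbb R^d$ and $1\le p\le\infty$, let

$$w_p(X,Y;\theta)=W_p\Big(\frac1n\sum_j\delta_{\langle x_j,\theta\rangle},\ \frac1n\sum_j\delta_{\langle y_j,\theta\rangle}\Big).$$

This is the normalized $\ell_p$ distance between the sorted projections. It is nondecreasing in $p$ and satisfies $w_p(X,Y;t\theta)=|t|\,w_p(X,Y;\theta)$.

**Max-Sliced Distance.** We write $M_p(X,Y)=\max_{|\theta|=1}w_p(X,Y;\theta)$.

**Fusion Estimator.** Given prior directions $\theta_1,\dots,\theta_L$ and a network $h_\psi$, FS3W uses the directions

$$a_\ell(X,Y)=\tfrac12\big(h_\psi(X,Y,\theta_\ell)+h_\psi(Y,X,\theta_\ell)\big). \tag{1}$$

For $p<\infty$, its estimator is

$$F_p^p(X,Y;a)=\frac1L\sum_{\ell=1}^L w_p^p\big(X,Y;a_\ell(X,Y)\big). \tag{2}$$

We require $|a_\ell|\le1$, since rescaling could otherwise make (2) arbitrarily large. Then $F_p\le M_p$, with equality for the ideal mechanism.

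## 3 Method

We keep only the continuity of the network. The lower bounds thus apply to all widths, depths and weights, including networks that depend on the order of the points.

**Definition 1 (Continuous Mechanism).** *Let $\mathcal I$ be the set of pairs of $n$-point clouds in $\mathbb B^d$ whose empirical measures differ. A continuous mechanism with $L$ slices is a continuous map $a=(a_1,\dots,a_L):\mathcal I\to(\mathbb B^d)^L$. It is symmetric if $a(X,Y)=a(Y,X)$.*

With fixed weights and prior directions, (1) is a symmetric continuous mechanism whenever $h_\psi$ is continuous with values in $\mathbb B^d$.

**Definition 2 (Uniform Fusion Gap).** *For $1\le p<\infty$, let*

$$\operatorname{Gap}_p(n,d,L)=\inf_a\ \sup_{\substack{(X,Y)\in\mathcal I\\ M_p(X,Y)\ge 1/n}}\left(1-\frac{F_p^p(X,Y;a)}{M_p^p(X,Y)}\right),$$

*where the infimum is over symmetric continuous mechanisms with $L$ slices.*

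**Proposition 1 (Projection Lower Bound).** *There is an absolute constant $C$ with the following property. Let $d\ge2$, $n\ge3$ and $L\ge1$ satisfy*

$$\rho:=C\,(\log n)^4\,L^{1/(d-1)}\sqrt{L/n}\ \le\ 1. \tag{3}$$

*For every continuous mechanism with $L$ slices, there is a pair $(X,Y)\in\mathcal I$ with $M_1(X,Y)\ge n^{-1/2}$ and*

$$w_\infty\big(X,Y;a_\ell(X,Y)\big)\le\rho\,M_1(X,Y)\qquad\text{for all }\ell. \tag{4}$$

Since $w_p\le w_\infty$ and $M_1\le M_p$, the same pair gives $F_p\le\rho M_p$ for every $p$. The bound holds for each slice separately, so reweighting the slices or keeping the best one does not help. When $d\ge\log n$, the factor $L^{1/(d-1)}$ is bounded, and $L=n^{1-\delta}$ slices lose a factor $n^{\delta/2-o(1)}$. All proofs are in Supplementary Material Section A.

**Proposition 2 (Projection Upper Bound).** *Let $n,d,L\ge1$, $1\le p\le\infty$ and $\varepsilon>0$. There is a continuous map $a:(\mathbb R^d)^{2n}\to(\mathbb S^{d-1})^L$, symmetric and invariant under reordering either cloud, such that for every $(X,Y)$,*

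$$w_p\big(X,Y;a_\ell(X,Y)\big)\ge M_p(X,Y)-\varepsilon$$

*for all but at most $2nd$ indices $\ell$.*

Continuous adaptivity thus lies between two extremes. A discontinuous mechanism needs one slice. Fixed directions need at least $e^{d/8}/2$ slices to detect half the distance between any two point masses, by the cap bound in (F3) below. A continuous mechanism needs at most $2nd+1$ slices to contain a nearly optimal one, and at least $n^{1-o(1)}$ when $d\ge\log n$.

**Proposition 3 (Dependence on the Dimension).** *Let $n\ge3$, $d\ge C\log n$, $p\ge\log n$ and $L\le cnd$. For every symmetric continuous mechanism with $L$ slices, there is a pair $(X,Y)\in\mathcal I$ with $M_p(X,Y)\ge1/3$ and*

$$w_p\big(X,Y;a_\ell(X,Y)\big)\le\tfrac12M_p(X,Y)\qquad\text{for all }\ell.$$

The count $2nd$ in Proposition 2 is therefore optimal up to a constant in this range. The proof uses the symmetrization in (1).

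**Proposition 4 (Rate of the Fusion Gap).** *Let $n$ exceed an absolute constant, $d\ge\log n$, $1\le p<\infty$ and $L\ge1$. Then*

$$c\,\min\Big\{1,\frac{n}{L\log^8n}\Big\}\ \le\ \operatorname{Gap}_p(n,d,L)\ \le\ \min\Big\{1,\frac{2nd}{L}\Big\}.$$

*If also $d\ge C\log n$ and $p\ge\log n$, then $\operatorname{Gap}_p(n,d,L)\ge c\min\{1,nd/L\}$.*

Proposition 4 shows how far the deviation bound of FS3W can be strengthened into a uniform guarantee for its estimator. No continuous network removes the gap. The gap stays of constant order until $L$ is nearly $n$, and its optimal decay in $L$ is eventually $1/L$.

## 4 Implementation Details

This section relates the bounds to the way FS3W is computed.

**Training on Each Pair.** If the weights are optimized anew for each pair, the output can be discontinuous, because gradients jump when projected points tie. We model such training by a fixed initial state $\sigma_0$ and steps

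$$g_t\in G_t(X,Y,\sigma_t),\qquad \sigma_{t+1}=\Psi_t(X,Y,\sigma_t,g_t),\qquad 0\le t<T, \tag{5}$$

followed by an output $a(X,Y,\sigma_T)\in(\mathbb B^d)^L$. The variables $\sigma_t$ and $g_t$ range over Euclidean spaces.

**Proposition 5 (Finite Training).** *Assume (3). Suppose that $a$ and all $\Psi_t$ are continuous, and that each $G_t$ is locally bounded, with closed graph and nonempty convex values. For every finite $T$, there are a pair in $\mathcal I$ with $M_1\ge n^{-1/2}$ and a run of (5) on it whose output directions satisfy (4).*

This covers AdamW applied to $F_p$ with a locally Lipschitz network. One takes for $G_t$ the weight components of the Clarke subdifferential in $(X,Y,\psi)$ [Clarke, 1983], which reduces to the usual gradient wherever the objective is continuously differentiable. At a nonsmooth point, the bad run may use a different subgradient from a given software library.

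**Computation Complexity.** Forming $L$ slices takes at least $Ln$ operations. For $d\ge\log n$, a continuous mechanism with a uniform constant-factor guarantee therefore spends $n^{2-o(1)}$ operations on slicing alone. Proposition 2 is an existence result and does not bound the size of a network that approximates its mechanism.

**Random Prior Directions.** Every draw of the prior directions has a bad pair, but a given pair need not be bad for most draws. Indeed, a random slice from Proposition 2 with very large $L$ is nearly optimal with high probability. Our results concern guarantees over all inputs, and do not contradict Monte Carlo bounds for a fixed pair.

## 5 Conclusion

For $\log n\le d\le n^{o(1)}$, continuous fusion needs $n^{1+o(1)}$ slices to approximate the max-sliced distance uniformly within a constant factor, and this many suffice up to an arbitrarily small additive error. Two gaps remain. For fixed $p$, including $p=2$, our bounds in high dimension differ by a factor $d$ and logarithms. For fixed $d$, the lower exponent is $(d-1)/(d+1)$ while the upper exponent is $1$. The lower bounds are asymptotic and make no prediction at the sample sizes used in the FS3W experiments. We have not treated its rotation-averaged variants.

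# Supplementary Material

## A Proofs

Write $\lambda=\log n$ and $\omega(g)=\int g\,d\omega$. We use Hoeffding's inequality, the theorems of Brouwer, Kakutani and Borsuk–Ulam, and the following standard facts.

- **(F1)** If $G$ is an event in a product of $m$ probability spaces, a random point has Hamming distance at least $t$ from $G$ with probability at most $e^{-t^2/m}/\mathbb P(G)$ [Talagrand, 1995, Proposition 2.1.1].
- **(F2)** For at most $n$ i.i.d. points in $\mathbb R^k$, with probability at least $1/2$, the number of points in every halfspace is within $C\sqrt{nk\log n}$ of its mean [Vapnik and Chervonenkis, 1971].
- **(F3)** A standard Gaussian vector in $\mathbb R^k$ has norm above $\sqrt k+t$ with probability at most $e^{-t^2/2}$. For $u$ uniform on $\mathbb S^{d-1}$ and a unit vector $v$, we have $\mathbb P(|\langle u,v\rangle|\ge t)\le2e^{-dt^2/2}$. The sphere $\mathbb S^{k-1}$ has a $\delta$-net of size at most $(1+2/\delta)^k$.

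### A.1 A Discretization Lemma

We must replace a family of signed measures by equally weighted points that move continuously with the parameter. Sampling, as in Maurey's empirical method [Pisier, 1981], handles one parameter value. A direct union bound over $N$ parameters would multiply the error by about $\sqrt N$, which is too much.

We instead use the fact that, at every parameter value, a sample can be repaired by changing a quarter of its entries. Smirnov and Vershynin [2026] also lower discrepancy by changing few sample points, for a single measure. Our repair is discontinuous in the parameter, so we sample it in turn, at half the spatial scale.

Put $J=\lceil3\log_2n\rceil$ and $m=\lfloor n/(2J)\rfloor$. For large $n$,

$$J+1\le5\lambda,\qquad m\ge n/(16\lambda),\qquad mJ\le n/2.$$

**Lemma 1.** *There are absolute constants $c_1,C_1,n_1$ with the following property. Let $n\ge n_1$ and $1\le N\le c_1n/\lambda^3$. Let $B\subset\mathbb R^k$ be the closed ball of radius $R$ about the origin. Let $\Phi$ be a nonempty finite family of $(n^2/R)$-Lipschitz functions $B\to[-1,1]$, and set $\|\omega\|=\max_{g\in\Phi}|\omega(g)|$.*

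*Suppose that each $\omega_z$, $z\in[0,1]^N$, is a difference of two probability measures on $B$, and that $\|\omega_z-\omega_{z'}\|\le|z-z'|_\infty$. Then there are continuous maps $x_j,y_j:[0,1]^N\to B$, $1\le j\le mJ$, such that for every $z$,*

$$\Big\|\sum_{j=1}^{mJ}\big(\delta_{x_j(z)}-\delta_{y_j(z)}\big)-m\,\omega_z\Big\|\le C_1J\sqrt{m\log(4|\Phi|)}.$$

*Proof.* By scaling, take $R=1$. A *dipole* is a pair $e=(x,y)\in B\times B$. Put $\partial e=\delta_x-\delta_y$ and $|e|=|x|+|y|$. Then

$$\|\partial e\|\le\min\{2,\,n^2|x-y|\},\qquad \|\partial e-\partial e'\|\le n^2|e-e'|.$$

Let $\mathcal D_r$ be the set of dipoles with $|x-y|\le2^{1-r}$. It is compact and convex, and $\mathcal D_0=B\times B$.

Set $\kappa=\sqrt{8m\log(4|\Phi|)}$. For independent random dipoles $e_1,\dots,e_m$, Hoeffding's inequality and a union bound over $\Phi$ give

$$\mathbb P\Big(\Big\|\sum_j\partial e_j-\mathbb E\sum_j\partial e_j\Big\|\le\kappa\Big)\ge\frac12. \tag{6}$$

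**Step 1: Sampling continuously from a table.** Let $h_r=n^{-6(r+1)}$ and $\Gamma_r=(h_r\mathbb Z)^N\cap[0,1]^N$. For $u\in[0,1)^N$, define coordinatewise

$$[z]_{r,u}=h_r\lfloor z/h_r+u\rfloor.$$

This point lies in $\Gamma_r$, within $\ell_\infty$ distance $h_r$ of $z$.

A *table of level $r$* assigns dipoles $e^r_1(v),\dots,e^r_m(v)\in\mathcal D_r$ to each $v\in\Gamma_r$. Write $S_r(v)=\sum_j\partial e^r_j(v)$. Given a table, set $\eta=n^{-2}$, and for a seed $u\in[0,\frac12]^N$ define

$$E^r_j(z,u)=\eta^{-N}\int_{[0,\eta]^N}e^r_j\big([z]_{r,u+s}\big)\,ds.$$

This dipole lies in $\mathcal D_r$ by convexity. For a tuple of seeds $U=(u_1,\dots,u_m)$, put

$$A_r(z,U)=\sum_j\partial E^r_j(z,u_j),\qquad \bar A_r(z)=\mathbb E_U\,A_r(z,U),$$

where the seeds are independent and uniform.

The integrand defining $E^r_j$ is constant unless one of the $N$ intervals $z_i/h_r+u_i+[0,\eta]$ contains an integer. For a uniform seed $u$, this has probability at most $2N\eta\le2/n$. Hence

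$$\big\|\bar A_r(z)-\mathbb E_u\,S_r([z]_{r,u})\big\|\le m\cdot4\cdot\frac2n\le8. \tag{7}$$

Moving $z$ to $z'$ translates the cube over which we average by $(z'-z)/h_r$. The fraction of its volume that is replaced is at most $N|z-z'|_\infty/(h_r\eta)$. Therefore

$$|E^r_j(z,u)-E^r_j(z',u)|\le4n^3|z-z'|_\infty/h_r.$$

In particular, $E^r_j(\cdot,u)$ is continuous. If $|z-z'|_\infty\le h_{r+1}=n^{-6}h_r$, then for every $U$,

$$\|A_r(z,U)-A_r(z',U)\|\le4,\qquad \|\bar A_r(z)-\bar A_r(z')\|\le4. \tag{8}$$

**Step 2: The first table.** Each $\omega_v$ is the mean of $\partial e$ for some random dipole $e$. By (6), there is a table of level $0$ with $\|S_0(v)-m\omega_v\|\le\kappa$ for all $v\in\Gamma_0$. By (7) and $mh_0\le1$,

$$\|\bar A_0(z)-m\omega_z\|\le\kappa+9\qquad\text{for all }z. \tag{9}$$

**Step 3: The next table.** Suppose the table of level $r<J$ has been chosen. For $v\in\Gamma_{r+1}$, the event

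$$G_v=\{U:\ \|A_r(v,U)-\bar A_r(v)\|\le\kappa\}$$

has probability at least $1/2$ by (6). By (F1), a random $U$ has Hamming distance at least $m/4$ from $G_v$ with probability at most $2e^{-m/16}\le2e^{-n/(256\lambda)}$.

The grid has $|\Gamma_{r+1}|\le e^{35\lambda^2N}$ points. If $c_1$ is small and $n$ is large, a union bound gives one tuple $U^r=(u^r_1,\dots,u^r_m)$ at Hamming distance less than $m/4$ from every $G_v$.

For each $v$, choose $U'\in G_v$ that differs from $U^r$ in fewer than $m/4$ seeds. Since $-\partial(x,y)=\partial(y,x)$, the difference $A_r(v,U')-A_r(v,U^r)$ is a sum of at most $m/2$ terms $\partial e$ with $e\in\mathcal D_r$. Cutting each dipole at its midpoint writes it as a sum of at most $m$ terms with $e\in\mathcal D_{r+1}$.

Pad this list with copies of $(0,0)$, and use it as the entry at $v$ of the table of level $r+1$. By construction,

$$\|A_r(v,U^r)+S_{r+1}(v)-\bar A_r(v)\|\le\kappa.$$

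Now take any $z$ and apply this at $v=[z]_{r+1,u}$. Use (8) to replace $v$ by $z$ in the first and last terms, average over $u$, and apply (7) at level $r+1$. This gives

$$\|A_r(z,U^r)+\bar A_{r+1}(z)-\bar A_r(z)\|\le\kappa+16. \tag{10}$$

**Step 4: Summation.** We have $\|\bar A_J(z)\|\le mn^22^{1-J}\le2$. Summing (10) over $r<J$ and using (9),

$$\Big\|\sum_{r<J}A_r(z,U^r)-m\omega_z\Big\|\le(J+1)(\kappa+16)+2.$$

The endpoints of the $mJ$ dipoles $E^r_j(z,u^r_j)$ are the required maps. ∎

### A.2 Proof of Proposition 1

Put

$$N=2L,\qquad k=\min\{d,\lceil\lambda\rceil+1\},\qquad R=5\sqrt\lambda.$$

Condition (3) gives $N\le2n/(C^2\lambda^8)$. By taking $C$ large, we may assume that $n$ is large, that $k\le2\lambda$, and that $N$ satisfies the hypothesis of Lemma 1.

We work in $\mathbb R^k\subset\mathbb R^d$ and rescale at the end. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$, and let $B$ be the ball of radius $R$. By (F3), $\gamma(B^c)\le n^{-4}$.

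**Step 1: Directions that can be switched off.** Gaussian perturbations visible only near one direction are a standard device [Diakonikolas *et al.*, 2017]. Niles-Weed and Shkrob [2026] superimpose such perturbations along a packing. We use sinusoids with adjustable amplitudes, whose near-orthogonality permits the normalization $N^{-1/2}$.

Let $\alpha=\frac12N^{-1/(k-1)}$. By comparing volumes, a maximal $\alpha$-separated subset of the ball of radius $1/2$ in $\mathbb R^{k-1}$ has at least $N$ points. Lifting $N$ of them to the upper hemisphere gives unit vectors $v_1,\dots,v_N$ with $|v_i\pm v_j|\ge\alpha$ for $i\ne j$.

Call a unit vector *near $v_i$* if it is within $\alpha/3$ of $v_i$ or $-v_i$. A vector is near at most one $v_i$. Set

$$K=12\sqrt\lambda/\alpha,\qquad f_i(x)=\sin(K\langle x,v_i\rangle).$$

For a unit vector $\theta$, integrating out the coordinates orthogonal to $\theta$ gives

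$$\mathbb E_\gamma\big[f_i(x)\mid\langle x,\theta\rangle=t\big]=e^{-K^2(1-\langle v_i,\theta\rangle^2)/2}\sin\big(K\langle v_i,\theta\rangle t\big).$$

If $\theta$ is not near $v_i$, then $1-\langle v_i,\theta\rangle^2\ge1-|\langle v_i,\theta\rangle|\ge\alpha^2/18$. For such $\theta$ and every measurable $q:\mathbb R\to[-1,1]$,

$$\Big|\int q(\langle x,\theta\rangle)f_i(x)\,d\gamma(x)\Big|\le n^{-4}. \tag{11}$$

In particular, $|\int f_if_j\,d\gamma|\le n^{-4}$ for $i\ne j$. Also $\int f_i^2\,d\gamma=\frac12(1-e^{-2K^2})\in[0.49,0.5]$.

For $z\in\mathbb R^N$, define

$$s_z=N^{-1/2}\sum_iz_if_i,\qquad \omega_z=s_z\mathbf 1_B\,\gamma.$$

The preceding bounds give $\int s_z^2\,d\gamma\le|z|_\infty^2$. Thus $\omega_z$ is linear in $z$ and has total variation norm at most $|z|_\infty$. Its mass is zero because $s_z$ is odd. For $z\in[0,1]^N$, adding the same multiple of $\delta_0$ to its positive and negative parts writes it as a difference of probability measures.

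By Cauchy–Schwarz, $\int_{B^c}|s_z|\,d\gamma\le n^{-2}$ for these $z$. We obtain two estimates. First,

$$\omega_z(f_i)\ge\frac1{5\sqrt N}\qquad\text{if }z_i\ge\tfrac12. \tag{12}$$

Second, call a unit vector $\theta$ *blind for $z$* if it is not near any $v_i$ with $z_i>0$. For blind $\theta$ and $|q|\le1$, (11) gives

$$\big|\omega_z\big(q(\langle\cdot,\theta\rangle)\big)\big|\le2n^{-2}. \tag{13}$$

**Step 2: Moving points.** For a unit vector $\theta$ and $t\in\mathbb R$, define the ramp

$$g_{\theta,t}(x)=\min\big\{1,\max\{0,\,1-n(\langle x,\theta\rangle-t)\}\big\}.$$

On $B$, every ramp equals one with $|t|\le R+1$. Take $n^{-3}$-nets for $\theta$ and for these $t$. The resulting finite family approximates every ramp within $1/n$ on $B$.

Let $\Phi$ consist of this family and $f_1,\dots,f_N$. Its members are $(n^2/R)$-Lipschitz, and $\log(4|\Phi|)=O(\lambda^2)$. Apply Lemma 1, and write

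$$\hat\omega_z=\sum_{j\le mJ}\big(\delta_{x_j(z)}-\delta_{y_j(z)}\big).$$

The measure $\hat\omega_z-m\omega_z$ has total variation norm at most $2n$, so passing from the net to all ramps adds at most $2$ to the error. With $\Delta=C_2\lambda^2\sqrt m$ for a large absolute constant $C_2\ge1$,

$$|\hat\omega_z(g)-m\omega_z(g)|\le\Delta \tag{14}$$

for every $z\in[0,1]^N$, whenever $g$ is a ramp or one of the $f_i$.

**Step 3: Fixed background points.** Draw $n-mJ\ge n/2$ points from $\mathcal N(0,R^2I_k)$. Every unit projection of this law has density at least $1/(20R)$ on $[-2R,2R]$. All the points have norm at most $R^2$ with probability at least $1-n^{-3}$. The error in (F2) is $O(\lambda\sqrt n)$, which is at most $\Delta/2$ if $C_2$ is large.

We can therefore fix background points of norm at most $R^2$ such that each slab

$$\{x:\ t<\langle x,\theta\rangle\le t'\},\qquad |\theta|=1,\quad -2R\le t\le t'\le2R,$$

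contains at least $n(t'-t)/(40R)-\Delta$ of them.

Let $X(z)$ consist of the $x_j(z)$ followed by the background points. Let $Y(z)$ consist of the $y_j(z)$ followed by the same points. Both are ordered $n$-point clouds that depend continuously on $z$.

**Step 4: Blind slices are small.** Put $\tau=120R\Delta/n$. For large $n$ we have $2R/n\le\tau\le R$. We claim that

$$w_\infty(X(z),Y(z);\theta)\le\tau\qquad\text{if }\theta\text{ is blind for }z. \tag{15}$$

Let $P_X(t)$, $P_Y(t)$ and $Q(t)$ count, respectively, the points $x_j(z)$, the points $y_j(z)$ and the background points whose projection on $\theta$ is at most $t$. By (13) and (14), $|\hat\omega_z(g_{\theta,t})|\le2\Delta$. Hence

$$P_X(t)\le P_Y(t+1/n)+2\Delta.$$

For $|t|\le R$, Step 3 gives $Q(t+\tau)-Q(t)\ge2\Delta$, and so

$$P_X(t)+Q(t)\le P_Y(t+\tau)+Q(t+\tau).$$

This also holds for $t<-R$, where $P_X(t)=0$, and for $t>R$, where $P_Y(t)=mJ$. The same argument applies with $X$ and $Y$ exchanged. Corresponding order statistics therefore differ by at most $\tau$, which proves (15).

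**Step 5: Some slice is large.** Let

$$Z=\Big\{z\in[0,1]^N:\ \sum_iz_i\ge L\Big\}.$$

Every $z\in Z$ has a coordinate $z_i\ge1/2$. Since $\Delta\sqrt N/m=O(\lambda^{5/2}\sqrt{N/n})$, condition (3) with $C$ large gives $\Delta\le m/(10\sqrt N)$. Then (12) and (14) yield $\hat\omega_z(f_i)\ge m/(10\sqrt N)$. The function $t\mapsto\sin Kt$ is $K$-Lipschitz, so

$$M_1(X(z),Y(z))\ge\frac{m}{10\,nK\sqrt N}.$$

Consequently,

$$\frac{\tau}{M_1(X(z),Y(z))}\le\frac{1200\,RK\Delta\sqrt N}{m}=O\Big(\lambda^{7/2}N^{1/(k-1)}\sqrt{N/n}\Big).$$

If $k=d$, then $N^{1/(k-1)}\le2L^{1/(d-1)}$. Otherwise $N^{1/(k-1)}\le n^{1/\lambda}=e$. For $C$ large, we conclude that

$$\tau\le\rho\,M_1(X(z),Y(z))\qquad\text{for all }z\in Z. \tag{16}$$

Let $I(z)=(X(z)/R^2,\,Y(z)/R^2)$. These clouds lie in $\mathbb B^d$. By (16) and $\rho\le1$,

$$M_1(I(z))\ge\tau/R^2=120\Delta/(Rn)\ge n^{-1/2}.$$

In particular, $I$ maps $Z$ continuously into $\mathcal I$.

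**Step 6: The fixed point.** The sets

$$V_i=\{\theta\in\mathbb R^k:\ 1/n\le|\theta|\le1,\ \theta/|\theta|\text{ is near }v_i\}$$

are compact and pairwise disjoint. Choose continuous functions $b_i:\mathbb R^k\to[0,1]$ with disjoint supports and $b_i=1$ on $V_i$. Let $\Pi$ be the orthogonal projection onto $\mathbb R^k$, and define

$$H_i(a_1,\dots,a_L)=\prod_{\ell=1}^L\big(1-b_i(\Pi a_\ell)\big),\qquad1\le i\le N.$$

Each $a_\ell$ affects at most one coordinate, so at least $L$ coordinates of $H$ equal $1$. Thus $H$ maps $(\mathbb B^d)^L$ continuously into the compact convex set $Z$. By Brouwer's theorem, some $z\in Z$ satisfies $z=H(a(I(z)))$.

Fix $\ell$ and put $\theta=\Pi a_\ell(I(z))$. Since the clouds lie in $\mathbb R^k$, their slices along $a_\ell(I(z))$ and $\theta$ agree. There are two cases.

- If $|\theta|<1/n$, matching points with equal indices gives $w_\infty(X(z),Y(z);\theta)\le2R/n\le\tau$.
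- Otherwise $\theta/|\theta|$ is blind for $z$, because $\theta\in V_i$ forces $z_i=0$. Then (15) and $|\theta|\le1$ give the same bound.

By (16) and scaling, the pair $I(z)$ satisfies (4). ∎

### A.3 Proof of Proposition 2

We use the shifted families of cubes of Kolmogorov [1957] and Ostrand [1965]. View $(X,Y)$ as a point $\zeta\in\mathbb R^{2nd}$. Put $h=\varepsilon/(2\sqrt d)$ and

$$\Lambda_\ell=h(\mathbb Z+\ell/L),\qquad t_\ell(\zeta)=\min\Big\{1,\ \frac{2L}{h}\min_i\operatorname{dist}(\zeta_i,\Lambda_\ell)\Big\}.$$

A real number is at distance less than $h/(2L)$ from at most one of $\Lambda_1,\dots,\Lambda_L$. Hence $t_\ell(\zeta)=1$ for all but at most $2nd$ indices $\ell$.

The set $\{t_\ell>0\}$ is a disjoint union of open cubes of side $h$. Fix a unit vector $u_0\in\mathbb R^d$. For each cube $Q$, choose a unit vector $u_Q$ that maximizes $w_p$ at the center of $Q$, with its sign chosen so that $\langle u_Q,u_0\rangle\ge0$. Reordering or exchanging the clouds permutes the cubes and preserves $w_p$, so we may use the same vector throughout each orbit of cubes.

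Define

$$a_\ell(\zeta)=\frac{t_\ell(\zeta)u_Q+(1-t_\ell(\zeta))u_0}{|t_\ell(\zeta)u_Q+(1-t_\ell(\zeta))u_0|}\qquad\text{for }\zeta\in Q,$$

and $a_\ell=u_0$ where $t_\ell=0$. The denominator is at least $1/\sqrt2$, and $a_\ell\to u_0$ uniformly as $t_\ell\to0$. Thus $a_\ell$ is continuous, and it has the stated invariances.

Moving from $\zeta\in Q$ to the center of $Q$ moves each point by at most $h\sqrt d/2$. This changes $w_p$ by at most $h\sqrt d$ in every unit direction. If $t_\ell(\zeta)=1$, it follows that

$$w_p(\zeta;a_\ell(\zeta))\ge M_p(\zeta)-2h\sqrt d=M_p(\zeta)-\varepsilon.\qquad∎$$

### A.4 Proof of Proposition 3

Put $\beta=1/12$, $\eta=\beta^2/2=1/288$ and $k=\lfloor\eta^2d/100\rfloor$. If $C$ is large, then $k\ge\eta^2d/200$.

We first choose $k$-dimensional subspaces $E_1,\dots,E_n\subset\mathbb R^d$ such that

$$|\langle u,v\rangle|\le\eta\qquad\text{for unit }u\in E_i,\ v\in E_j,\ i\ne j. \tag{17}$$

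Take independent uniformly random subspaces. The supremum in (17) is at most twice the maximum over $1/4$-nets of their unit spheres. By (F3), a given pair violates (17) with probability at most $2\cdot81^ke^{-\eta^2d/8}\le2e^{-0.08\eta^2d}$. A union bound over pairs succeeds for $d\ge C\log n$.

Let $\Pi_i$ be the orthogonal projection onto $E_i$. For $|\theta|\le1$, fewer than $288$ indices satisfy $|\Pi_i\theta|>\beta$. Indeed, given $s\ge1$ such indices, choose unit vectors $u_i\in E_i$ with $\langle\theta,u_i\rangle>\beta$. Then

$$s^2\beta^2<\Big|\sum_iu_i\Big|^2\le s+s^2\eta,$$

so $s<2/\beta^2=288$.

Consider the set

$$\Sigma=\{X\in E_1\times\dots\times E_n:\ \max_i|x_i|=1\},$$

which is the unit sphere of a normed space of dimension $nk$. Let $X\in\Sigma$ and $|x_i|=1$. Along $x_i$, the largest projection of $X$ is $1$, while the largest projection of $-X$ is at most $\eta$. Since $p\ge\log n$,

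$$M_p(X,-X)\ge(1-\eta)\,n^{-1/p}\ge1/3.$$

In particular, $(X,-X)\in\mathcal I$.

By symmetry of the mechanism, $a_\ell=a_\ell(X,-X)$ is an even function of $X$. Hence

$$c_{\ell i}(X)=\max\{|\Pi_ia_\ell|-\beta,\,0\}\cdot\langle a_\ell,x_i\rangle$$

is continuous and odd. If $c$ is small, then $288L<nk$. The Borsuk–Ulam theorem gives $X\in\Sigma$ with

$$\sum_{i=1}^n i^{\,q}\,c_{\ell i}(X)=0\qquad\text{for }1\le\ell\le L,\quad 0\le q<288.$$

For each $\ell$, fewer than $288$ of the $c_{\ell i}(X)$ are nonzero. Vandermonde matrices with distinct nodes are invertible, so all of them vanish.

For every $\ell$ and $i$, we therefore have $\langle a_\ell,x_i\rangle=0$ or $|\Pi_ia_\ell|\le\beta$. In both cases $|\langle a_\ell,x_i\rangle|\le\beta$. Matching $x_i$ with $-x_i$ gives

$$w_p(X,-X;a_\ell)\le2\beta=\tfrac16\le\tfrac12M_p(X,-X).\qquad∎$$

### A.5 Proof of Proposition 4

The gap is always at most $1$. If $L>2nd$, $\varepsilon<1/n$ and $M_p\ge1/n$, the mechanism of Proposition 2 satisfies

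$$F_p^p/M_p^p\ge(1-2nd/L)(1-n\varepsilon)^p.$$

Letting $\varepsilon\to0$ proves the upper bound.

For the lower bound, put $L_0=\min\{L,\lfloor c'n/\lambda^8\rfloor\}$ for a small absolute constant $c'$. Since $d\ge\lambda$ and $n$ is large, $L_0\ge1$ and $L_0^{1/(d-1)}\le e^2$. Proposition 1 thus applies to the first $L_0$ slices with $\rho\le1/2$.

On the resulting pair, $M_p\ge1/n$, these $L_0$ slices are at most $M_p/2$, and the others are at most $M_p$. Hence

$$1-\frac{F_p^p}{M_p^p}\ge\frac{L_0}{L}\,(1-2^{-p})\ge\frac{L_0}{2L}.$$

The last assertion follows in the same way from Proposition 3, with $L_0=\min\{L,\lfloor cnd\rfloor\}$. ∎

### A.6 Proof of Proposition 5

The objects $Z$, $I$ and $H$ of Section A.2 do not depend on the mechanism. On input $I(z)$, the update equations in (5) make $\sigma_t$ a continuous function of $(z,g_0,\dots,g_{t-1})$.

By compactness and local boundedness, we can successively choose closed balls $\mathcal K_0,\dots,\mathcal K_{T-1}$ such that $G_t(I(z),\sigma_t)\subset\mathcal K_t$ whenever $z\in Z$ and $g_s\in\mathcal K_s$ for all $s<t$. On the compact convex set $Z\times\prod_t\mathcal K_t$, consider the correspondence

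$$(z,g_0,\dots,g_{T-1})\ \longmapsto\ \big\{H\big(a(I(z),\sigma_T)\big)\big\}\times\prod_{t<T}G_t(I(z),\sigma_t).$$

It has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point. At this point, the $g_t$ form a valid run of (5) on $I(z)$, and the output of that run satisfies $z=H(a)$. The two cases in Step 6 of Section A.2 use only this identity, and they give (4). ∎
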